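# Impact of an Upsampling Layer on Skip-Connected Linear Denoising Autoencoders: A Sharp Threshold for Heavy-Tailed Test Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Skip connections are commonly credited with stabilizing denoisers. For two-layer linear denoising autoencoders in dimension $d$, Ham, Fleissner and Ghoshdastidar found that a skip connection damps the double descent peak by a factor of order $1/d$. We show that this stabilizing effect does not survive the addition of one more U-Net component: a trainable layer that upsamples from resolution $m$ to resolution $\ell$. For $n$ training samples with $m<n<d$, we identify a sharp threshold $n_*=m(d-m)/(d-\ell)$. Above it, a bottleneck of fixed width $k$ changes the test error by $O(1/d)$. Below it, the change is of order one and remains random in the limit. It converges in distribution to $K\|G_k^{-1}\|_F^2$, where $G_k$ is a $k\times k$ Gaussian matrix and $K$ is explicit. The expected test error therefore diverges, although the network is far from interpolating. When $k$ is at least the data rank, the same network without its skip connection has error $O(1/d)$. We also prove a tight lower bound for approximate minimizers. The cause is a phase transition in the low-rank approximation of a Gaussian matrix with a missing block.

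## 1 Introduction

The high-dimensional theory of least squares offers a simple picture of overfitting. The test error concentrates around a deterministic curve, and that curve blows up where the model begins to interpolate [2]. The same picture has been established for one-layer linear denoisers on low-rank data [3, 4].

Ham, Fleissner and Ghoshdastidar [1] brought architecture into this theory. They study a linear denoising autoencoder (DAE) with a narrow bottleneck, with and without an identity skip connection. In their formulas, a bottleneck of fixed width contributes variance $O(1/d)$. The skip connection multiplies the part of this variance that peaks at $d=n$ by a further factor of order $1/d$. Other analyses of bottlenecks with a skip connection also arrive at deterministic learning curves [5, 6].

These models have one bottleneck branch next to the skip connection. The U-Net [7], which motivates [1], also has trainable layers between different resolutions. We ask whether the conclusions of [1] extend to the simplest network with such a layer. They do not, and we determine where they fail. Our contributions are the following.

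1. In Section 2, we add a linear upsampling layer to the model of [1]. Training becomes a low-rank approximation of the noise matrix with one block left free.
2. In Section 3, we find the limiting test error on both sides of a sharp sample-size threshold. Below the threshold, the limit is heavy-tailed, and the skip connection can multiply the bottleneck's variance by $d$.
3. We show that the effect persists under inexact training. An excess training loss $\delta$ leaves an excess test error of order at least $1/\delta$, and this order is attained.
4. In Section 4, we trace both results to a $k\times k$ matrix that the optimal network must invert. Below the threshold, this matrix is asymptotically Gaussian.

## 2 Setting

We first define the network and then describe its global minimizers.

### 2.1 Training Setup

Let $X\in\mathbb R^{d\times n}$ be the clean data, $A$ the noise, and $Z=X+A$. Let $B_j\in\mathbb R^{j\times d}$ keep the first $j$ coordinates. For $m<\ell<d$, we consider the network

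$$
F=I+W+B_\ell^\top MB_m,\qquad W=W_2W_1,
$$

with trainable $W_1\in\mathbb R^{k\times d}$, $W_2\in\mathbb R^{d\times k}$ and $M\in\mathbb R^{\ell\times m}$. In a wavelet basis ordered from coarse to fine, $B_mz$ is a pooled copy of $z$, and $M$ maps it to an intermediate resolution. Fixing $M=0$ gives the skip-connected model of [1].

The training loss is

$$
\mathcal L(W,M)=\|X-FZ\|_F^2 .
$$

Following [1], we apply product regularization to each branch and let its strength vanish. A *ridgeless solution* is a limit point, as $\lambda\downarrow0$, of global minimizers of $\mathcal L+\lambda(\|W\|_F^2+\|M\|_F^2)$.

Call a network *data-spanned* if $W=WZZ^\dagger$. Regularized minimizers have this property, since replacing $W$ by $WZZ^\dagger$ preserves the loss and otherwise lowers the penalty. If $\mathcal L$ attains its minimum, their penalties are bounded by that of any unregularized minimizer. Ridgeless solutions then exist and are data-spanned global minimizers. Gradient flow started from $W_1=0$ also stays data-spanned.

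### 2.2 General Expressions for Global Minimizers

Suppose $m<n<d$, and put

$$
q=\ell-m,\qquad p=d-\ell,\qquad h=n-m .
$$

Let $Z_{\rm c}=B_mZ$ and $\Sigma=Z_{\rm c}Z_{\rm c}^\top$. Complete $Q_1=Z_{\rm c}^\top\Sigma^{-1/2}$ to an orthogonal matrix $Q=(Q_1,Q_2)$ that depends only on $Z_{\rm c}$. For a $d\times n$ matrix $Y$, write

$$
YQ=\begin{pmatrix}Y_{11}&Y_{12}\\Y_{21}&Y_{22}\end{pmatrix},\qquad Y_{11}\in\mathbb R^{\ell\times m},\quad Y_{22}\in\mathbb R^{p\times h}.
$$

The skip connection makes $-A$ the target of the trainable branches. The upsampling layer can fit anything in the first block and nothing in the other three.

A *frame* is a matrix with orthonormal columns. For frames $U\in\mathbb R^{p\times k}$ and $V\in\mathbb R^{h\times k}$, define

$$
T=U^\top A_{22}V,\qquad J(U,V)=\|A_{12}V\|_F^2+\|U^\top A_{21}\|_F^2+\|T\|_F^2 .
$$

**Theorem 2.1** (Global Minimizers). *Suppose that $Z$ has rank $n$, that $Z_{\rm c}$ has rank $m$, and that $T$ is invertible at every maximizer of $J$. Then $\mathcal L$ attains its minimum. Its data-spanned global minimizers are exactly the networks with $W=-LZ^\dagger$ and $M=(L_{11}-A_{11})\Sigma^{-1/2}$, where $(U,V)$ maximizes $J$ and*

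$$
LQ=\begin{pmatrix}A_{12}V\,T^{-1}\,U^\top A_{21}&A_{12}VV^\top\\ UU^\top A_{21}&UTV^\top\end{pmatrix}.\tag{1}
$$

The proof is in Appendix D. Without the bottleneck, the optimal network is

$$
F_0=I-B_\ell^\top A_{11}\Sigma^{-1/2}B_m ,
$$

which we use as a baseline.

## 3 The Generalization Error of Linear DAEs with Upsampling

We now state the data model, the limit law, and the lower bound for approximate minimizers. The proofs are in Appendix E.

**Assumption 3.1** (Data Assumptions).

1. *Dimensions.* The integers $k,r\ge1$ are fixed and $d\to\infty$. The ratios $m/d$, $\ell/d$, $n/d$ converge, with $0<m<\ell<d$ and $m<n<d$. Strict inequalities between functions of the dimensions are always understood to remain strict in the limit.
2. *Training data.* The matrix $X$ is deterministic, has rank at most $r$, and satisfies $\|X\|=O(\sqrt d)$. The entries of $A$ are independent $\mathcal N(0,1)$.
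3. *Test data.* The $N_{\rm tst}$ columns of $X_{\rm tst}$ lie in the range of $X$, and $\|X_{\rm tst}\|_F^2/N_{\rm tst}=O(1/d)$. The test noise has independent $\mathcal N(0,\eta^2/d)$ entries, with $\eta>0$ fixed.

This is the scaling of [1], with the training data multiplied by $\sqrt d/\eta_{\rm trn}$, which changes no ridgeless solution. We drop their conditioning assumption. We add the bound on $X_{\rm tst}$, which gives test points the same order of energy as the training points in [1].

We average over the test noise and keep the training noise random:

$$
R(F)=\frac1{N_{\rm tst}}\|(I-F)X_{\rm tst}\|_F^2+\frac{\eta^2}{d}\|F\|_F^2 .
$$

The risk studied in [1] is $\mathbb E R(F)$.

### 3.1 Effect of the Bottleneck on the Test Error

Define

$$
n_*=\frac{m(d-m)}{d-\ell},\qquad 
R_0=\eta^2\Big(1-\frac md+\frac{qm}{dh}\Big),\qquad 
K=\frac{\eta^2(\sqrt{qm}-\sqrt{ph})^2}{d}\Big(\frac1h-\frac1D\Big),
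$$

where

$$
D=d-m-\frac{p(d-n)}d+(\sqrt p+\sqrt m)^2\Big(\frac d{d-n}-\frac m{d-m}\Big)^{-1}.
$$

The condition $n<n_*$ is equivalent to $ph<qm$. Since $D>h$, the constant $K$ then has a positive limit.

**Theorem 3.2** (Sharp Threshold and Limit Law). *Under Assumption 3.1, $R(F_0)=R_0+o_P(1)$. In both cases below, $\mathcal L$ attains its minimum with probability tending to one. The conclusions hold uniformly over its data-spanned global minimizers $F$, and hence for all ridgeless solutions.*

1. *If $n>n_*$, there is a constant $C$ such that, with probability tending to one,*
$$|R(F)-R(F_0)|\le C/d .$$
2. *If $n<n_*$, there is a $k\times k$ matrix $G_k$ with independent $\mathcal N(0,1)$ entries such that*
$$R(F)=R_0+K\,\|G_k^{-1}\|_F^2+o_P(1).$$
*In particular, $\mathbb ER(F)\to\infty$, however $F$ is defined when no minimizer exists.*

**Remark 3.3** (Size of the Effect). For $k=1$, the excess error converges to $K/g^2$ with $g\sim\mathcal N(0,1)$. One hidden unit thus changes the error by an amount comparable to the noise in all $d$ coordinates. For $m=d/2$ and $\ell=3d/4$, this happens for every $d/n\in(1,2)$. That range includes the mild overparameterization where [1] finds skip connections most useful. Any ratio $d/n>1$ is covered by some choice of $m$ and $\ell$.

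Removing the bottleneck gives $F_0$, whose error concentrates. The other two components are needed as well.

**Proposition 3.4** (Removing One Component). *Under Assumption 3.1, ridgeless solutions satisfy the following with probability tending to one.*

1. *Without the upsampling layer, $R=\eta^2+O(1/d)$.*
2. *Without the skip connection, and for $k\ge r$, $\|W\|_F^2=O(1)$ and $R=O(1/d)$.*

The variance term of [1] is $\eta^2\|W\|_F^2/d$. In Theorem 3.2(2), $\|W\|_F^2$ has order $d\|G_k^{-1}\|_F^2$. For $k\ge r$, the skip connection therefore raises this term from $O(1/d)$ to order one.

### 3.2 A Lower Bound for Approximate Minimizers

One might suspect that the effect requires exact optimization. The next theorem shows that it builds up steadily as the loss approaches its minimum.

**Theorem 3.5** (Training Loss Against Test Error). *Let Assumption 3.1 hold with $n<n_*$. Let $\delta\to\infty$ with $\delta=o(d^{2/3})$. There are constants $c,C>0$ such that, with probability tending to one, every data-spanned network with $\mathcal L\le\min\mathcal L+\delta$ satisfies*

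$$
R(F)\ge R(F_0)+c/\delta ,
$$

*and some such network satisfies $R(F)\le R(F_0)+C/\delta$.*

The bound applies to any training method whose output is data-spanned and reaches this loss. Throughout the stated range, $1/\delta$ is much larger than the $1/d$ effect of the bottleneck in [1].

## 4 Explaining the Discrepancy Between the Two Regimes

By (1), the size of the solution is governed by $T^{-1}$. The first two terms of $J$ favor the leading singular vectors of $A_{12}$ and $A_{21}$. These are independent of $A_{22}$, so choosing them makes $T$ a Gaussian matrix of order one. The third term of $J$ favors vectors adapted to $A_{22}$, for which $T$ has order $\sqrt d$. The threshold records which preference wins.

Let $\mu_1\ge\dots\ge\mu_h$ be the eigenvalues of $A_{12}^\top A_{12}$, and let $\nu_1\ge\dots\ge\nu_p$ be those of $A_{21}A_{21}^\top$. Let $V_0$ and $U_0$ hold their respective top $k$ eigenvectors, and put $G_k=U_0^\top A_{22}V_0$. The cost of leaving these eigenvectors is

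$$
\mathcal C(U,V)=\Big(\sum_{i\le k}\mu_i-\|A_{12}V\|_F^2\Big)+\Big(\sum_{i\le k}\nu_i-\|U^\top A_{21}\|_F^2\Big).
$$

Both brackets are nonnegative. Finally, put

$$
\mu_+=(\sqrt q+\sqrt h)^2,\qquad \nu_+=(\sqrt p+\sqrt m)^2,\qquad 
\chi=\frac{\sqrt h}{\sqrt h+\sqrt q}+\frac{\sqrt p}{\sqrt p+\sqrt m}.
$$

Direct calculation gives

$$
1-\chi=\frac{\sqrt{qm}-\sqrt{ph}}{\sqrt{\mu_+\nu_+}},\tag{2}
$$

so $\chi<1$ exactly when $n<n_*$.

**Theorem 4.1** (Phase Transition for $T$). *Let Assumption 3.1 hold.*

1. *If $\chi<1$, then for all $\delta\ge0$, all frames with $J\ge\max J-\delta$ satisfy*
$$\mathcal C(U,V)+\|T\|_F^2\le C\delta+O_P(1).$$
2. *If $\chi<1$, then uniformly over the maximizers of $J$, after multiplying $U$ and $V$ on the right by suitable orthogonal matrices,*
$$U=U_0+o_P(1),\qquad V=V_0+o_P(1),\qquad T=\frac{G_k}{1-\chi}+o_P(1).$$
3. *If $\chi>1$, then with probability tending to one, all singular values of $T$ are at least $c\sqrt d$ at every maximizer.*

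The proof is in Appendix F.

Below the threshold, $L_{11}$ has norm of order $d$, although the noise it helps to fit has norm of order $\sqrt d$. On the training set, the upsampling layer cancels this large block exactly. However, the two branches compute it from different inputs: one sees $m$ coordinates and the other sees all $d$. On fresh noise, they no longer cancel.

**Remark 4.2** (A Gaussian Matrix with a Missing Block). For $X=0$, the first $m$ rows of $A_{12}$ vanish. Formula (1) is then the least-squares rank-$k$ fit to a $(q+p)\times(m+h)$ Gaussian matrix whose $q\times m$ corner is missing. If that corner has fewer entries than the opposite corner, the imputed block has squared Frobenius norm $O_P(d)$. If it has more, the squared norm is

$$
(\sqrt{qm}-\sqrt{ph})^2\|G_k^{-1}\|_F^2+o_P(d^2).
$$

## 5 Discussion

**Divergence Away from Interpolation.** Ordinary least squares inverts a square Gaussian matrix only at $d=n$. Here such an inverse appears on an open set of dimension ratios. On that set, both $Z$ and $Z_{\rm c}$ are well conditioned, and the training loss remains of order $d^2$. The peak in [1] comes from small singular values of the input matrix. The divergence here comes from the interaction of two trainable branches.

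**The Role of the Minimum-Norm Principle.** The data-spanned hypothesis cannot be dropped. Using a different left inverse of $Z$ in Theorem 2.1 gives a global minimizer with error $R(F_0)+O_P(1/d)$ (Appendix E.3). Good minimizers thus exist, but penalizing the two branches separately does not select them.

**Future Work & Limitations.** Our results concern linear networks of fixed bottleneck width. We do not treat the critical case $n/n_*\to1$, and we do not prove that gradient flow reaches the global minimum. Theorem 3.2(1) and Proposition 3.4 hold in probability and make no claim about expectations. It would be interesting to know whether convolutional upsampling layers show a similar transition.

# Appendix

Appendices A–C cover related work, notation and standard tools. Appendices D, E and F prove the results of Sections 2, 3 and 4.

## A Related Works

**Generalization of Denoisers.** The closest work is [1], from which we take the data model, the ridgeless limit and the test metric. Cui and Zdeborová [5] treat nonlinear DAEs with tied weights. George and Macris [6] derive deterministic learning curves for rank-constrained random features with a skip connection, assuming Gaussian equivalence. Kang et al. [8] prove a rank-dependent error floor for noise prediction. We know of no earlier result in this line that gives a random limiting test error away from an interpolation threshold.

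**Ill-Posed Low-Rank Problems.** Low-rank approximation with missing entries can fail to have a minimizer [9]. Similar failures occur for sparse networks [10], and matrix factorization can drive an unobserved entry to infinity [11]. The algebraic source of our instability is the same. Our contribution is to determine when random noise activates it and with what law. The Schur complement formula for a missing block is standard; see [12]. Phase transitions for nuclear-norm completion of a missing block, a different estimator, are studied in [13].

**Sums of Inverse Eigenvalue Gaps.** The two terms of $\chi$ are limits of such sums. Analogous sums govern the spherical spin glass in a weak field [14], and finer results for them are known in the Gaussian orthogonal ensemble [15]. We give a direct proof of the perturbed Wishart version that we need. Its first step is the outlier criterion of [16].

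## B Notations

We write $\|\cdot\|$ for the operator or Euclidean norm and $s_k(\cdot)$ for the $k$-th singular value. A *Gaussian matrix* has independent $\mathcal N(0,1)$ entries. The abbreviation w.h.p. means with probability tending to one. Constants $c,C>0$ do not depend on $d$ and may change between lines. Error terms $o_P$ and $O_P$ are in operator norm and are uniform over the frames or networks under discussion.

The subscripts $\rm c,u,f$ select the first $m$, next $q$ and last $p$ rows. The subscript $\rm uf$ selects the last $d-m$ rows. The frame $U_X$ spans the range of $X$.

## C Background on Random Matrix Theory

Let $G$ be an $a\times b$ Gaussian matrix, and let $\lambda_+=(\sqrt a+\sqrt b)^2$.

- **(C1)** [17] For $a\ge b$, all singular values lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$. For all $a,b$, $\mathbb E\|G\|^2\le\lambda_++1$.
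- **(C2)** [18] If $a/b$ has a limit in $(0,\infty)$, the spectral distribution of $G^\top G/b$ converges to a Marchenko–Pastur law with right edge $\lim\lambda_+/b$. Bounded-rank perturbations do not change this limit. The trace $\operatorname{Tr}(\lambda_++\varepsilon b-G^\top G)^{-1}$ converges in probability, and its limit increases to $\lim\sqrt b/(\sqrt a+\sqrt b)$ as $\varepsilon\downarrow0$. If $\lim a/b>1$, then $\operatorname{Tr}(G^\top G)^{-1}=b/(a-b)+o_P(1)$.
- **(C3)** [19] Over any set of pairs of unit vectors, the Sudakov–Fernique inequality gives $\mathbb E\sup u^\top Gv\le\mathbb E\sup(g^\top u+g'^\top v)$, with independent Gaussian vectors $g,g'$. The supremum on the left exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.
- **(C4)** [20] For fixed matrices $Y,Y'$, we have $\mathbb E\|YGY'\|\le\|Y\|\|Y'\|_F+\|Y\|_F\|Y'\|$.
- **(C5)** If $g$ is Gaussian with a fixed number of columns and is independent of $Y$, a second-moment calculation gives $g^\top Yg=(\operatorname{Tr}Y)I+O_P(\|Y\|_F)$.

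We record the consequences for our model. Put $H_1=A_{\rm uf}Q_1$, $H_2=A_{\rm uf}Q_2$ and $E=A_{\rm c}Q_2$.

**Lemma C.1** (Structure of the Blocks). *The matrices $A_{\rm c},H_1,H_2$ are independent and Gaussian. The matrix $E$ has rank at most $r$, and $\|E\|^2\le(1+o_P(1))h$. W.h.p., all singular values of $Z$ and $Z_{\rm c}$ lie in $[c\sqrt d,C\sqrt d]$.*

*Proof.* The first claim holds because $Q$ depends only on $A_{\rm c}$. Since $Z_{\rm c}Q_2=0$, we have $E=-X_{\rm c}Q_2$.

Let $P$ project onto the range of $X_{\rm c}$, which has dimension $r'\le r$. The columns of $Q_2$ lie in the kernel of $(I-P)A_{\rm c}=(I-P)Z_{\rm c}$. This kernel has dimension $h+r'$ and is independent of $PA_{\rm c}$. Thus $\|E\|=\|PA_{\rm c}Q_2\|$ is at most the norm of an $r'\times(h+r')$ Gaussian matrix.

For the lower bounds on singular values, project out the column space of $X$ from $Z$ and the row space of $X_{\rm c}$ from $Z_{\rm c}$, then apply (C1). The upper bounds follow from the triangle inequality. ∎

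In particular, $A_{21}$ and $A_{22}$ are the last $p$ rows of $H_1$ and $H_2$. The block $A_{12}$ consists of $E$ and the first $q$ rows of $H_2$. These three blocks are independent, so $G_k$ is Gaussian.

## D Characterization of Global Minimizers

*Proof of Theorem 2.1.* Put $L=-WZ$. Since $Z$ has rank $n$, the matrix $L$ ranges over all $d\times n$ matrices of rank at most $k$. A network is data-spanned exactly when $W=-LZ^\dagger$.

Choose a frame $U$ whose range contains the columns of $L_{21}$ and $L_{22}$. Choose a frame $V$ whose range contains the rows of $L_{12}$ and $L_{22}$. We can then write

$$
L_{12}=P_1V^\top,\qquad L_{21}=UP_2,\qquad L_{22}=U\widetilde TV^\top .
$$

Let $N=A_{11}-L_{11}+M\Sigma^{1/2}$ and $\mathcal L_0=\|A_{12}\|_F^2+\|A_{21}\|_F^2+\|A_{22}\|_F^2$. Since $Z_{\rm c}Q=(\Sigma^{1/2},0)$, Pythagoras' theorem gives

$$
\mathcal L=\mathcal L_0-J(U,V)+\|N\|_F^2+\|P_1-A_{12}V\|_F^2+\|P_2-U^\top A_{21}\|_F^2+\|\widetilde T-T\|_F^2.\tag{3}
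$$

Also,

$$
\operatorname{rank}L=\operatorname{rank}\begin{pmatrix}L_{11}&P_1\\P_2&\widetilde T\end{pmatrix}.\tag{4}
$$

For invertible $\widetilde T$, this rank is $k$ exactly when $L_{11}=P_1\widetilde T^{-1}P_2$. At any maximizer of $J$, we can therefore make all four squares in (3) vanish. Hence $\min\mathcal L=\mathcal L_0-\max J$, and equality forces (1) and $N=0$. ∎

We will need the resulting network in a convenient form. Define

$$
\Gamma=\Sigma^{-1/2}B_m,\qquad \Xi=\Gamma-Q_1^\top Z^\dagger,\qquad L'=L-B_\ell^\top L_{11}Q_1^\top .
$$

The matrix $L'$ consists of the last three blocks of $L$ and has rank at most $2k$. Substituting $M=(N-A_{11}+L_{11})\Sigma^{-1/2}$ shows that every data-spanned network satisfies

$$
F=F_0+\Delta+B_\ell^\top N\Gamma-L'Z^\dagger,\qquad \Delta=B_\ell^\top L_{11}\Xi .\tag{5}
$$

Since $\Gamma Z=Q_1^\top$, we have $\Xi=\Gamma(I-ZZ^\dagger)$, and therefore

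$$
\Xi\Xi^\top=\Sigma^{-1}-Q_1^\top(Z^\top Z)^{-1}Q_1 .\tag{6}
$$

## E Proofs for Section 3

We use Theorem 4.1 and the estimates $\mu_i=\mu_++o_P(d)$ and $\nu_i=\nu_++o_P(d)$ for fixed $i$. These are proved independently in Appendix F. By Lemma C.1, w.h.p.,

$$
\|A\|\le C\sqrt d,\qquad \|\Gamma\|+\|Z^\dagger\|+\|\Xi\|\le C/\sqrt d,\qquad \|F_0\|\le C.\tag{7}
$$

### E.1 Two Auxiliary Lemmas

Let $\Omega\in\mathbb R^{m\times k}$ hold the top right singular vectors of $A_{21}$, so that $A_{21}\Omega=U_0\operatorname{diag}(\sqrt{\nu_i})_{i\le k}$.

**Lemma E.1** (Negligible Alignments). *Let $\Psi(A_{21})$ be a matrix with $m$ rows, which may also depend on variables independent of $A_{21}$. Suppose that w.h.p. $\|\Psi(A_{21})\|_F\le C$ and*

$$
\|\Psi(A_{21}+Y)-\Psi(A_{21})\|_F\le C\|Y\|/\sqrt d\quad\text{whenever }\|Y\|\le c\sqrt d .
$$

*Then $\Omega^\top\Psi(A_{21})=o_P(1)$.*

*Proof.* Fix $k_0>k$. Form $\widetilde A$ by lowering the top $k_0$ singular values of $A_{21}$ to $\sqrt{\nu_{k_0}}$. Then $\|\widetilde A-A_{21}\|=o_P(\sqrt d)$, so $\Psi$ changes by $o_P(1)$ in Frobenius norm.

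With random signs, the left and right singular frames of $A_{21}$ are independent, uniform, and independent of its singular values. Applying a common rotation to their first $k_0$ columns preserves their law and leaves $\widetilde A$ unchanged. Given $\widetilde A$ and the other variables, each column $w$ of $\Omega$ is therefore uniform on the unit sphere of a $k_0$-dimensional subspace.

The conditional mean of $\|w^\top\Psi(\widetilde A)\|^2$ is thus at most $\|\Psi(\widetilde A)\|_F^2/k_0$. Apply Markov's inequality, and let $d\to\infty$ and then $k_0\to\infty$. ∎

**Lemma E.2** (Mismatch Between the Branches). *We have*

$$
\sqrt d\,\Omega^\top\Xi U_X=o_P(1),\qquad \Omega^\top\Xi\Xi^\top\Omega=\Big(\frac1h-\frac1D\Big)I+o_P(1/d).
$$

*Proof.* The first claim is Lemma E.1 with $\Psi=\sqrt d\,\Xi U_X$. Its hypotheses hold because $\Psi$ has bounded rank and the singular values of $Z$ have order $\sqrt d$. We prove the second claim in three steps.

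*Step 1: Removing the signal.* Define the $(n+d-m)\times n$ matrices

$$
\mathcal Z=\begin{pmatrix}Z_{\rm c}^\top&0\\Z_{\rm uf}Q_1&Z_{\rm uf}Q_2\end{pmatrix},\qquad 
\mathcal A=\begin{pmatrix}A_{\rm c}^\top&0\\H_1&H_2\end{pmatrix}.
$$

Then $\mathcal Z^\top\mathcal Z=Q^\top Z^\top ZQ$, and $\mathcal Z-\mathcal A$ has rank at most $2r$. The law of $\mathcal A$ does not depend on $X$, and $\mathcal A=\mathcal Z$ when $X=0$. Both matrices therefore have singular values of order $\sqrt d$ w.h.p.

Lemma E.1 now applies to two matrices of bounded rank: $d[\Sigma^{-1}-(A_{\rm c}A_{\rm c}^\top)^{-1}]$, and the upper left block of $d[(\mathcal Z^\top\mathcal Z)^{-1}-(\mathcal A^\top\mathcal A)^{-1}]$. By (6), we may assume $X=0$.

The frame $\Omega$ is uniform and independent of $\Sigma$. Hence (C2) and (C5) give $\Omega^\top\Sigma^{-1}\Omega=I/h+o_P(1/d)$.

*Step 2: Leaving out $k$ columns.* Complete $\Omega$ to an orthogonal matrix $(\Omega,\Omega_\perp)$. Put $\mathcal A_1=\mathcal A\binom{\Omega}{0}$ and $\mathcal A_2=\mathcal A\operatorname{diag}(\Omega_\perp,I_h)$. Let $\Pi$ project onto the orthogonal complement of the range of $\mathcal A_2$. Its rank is $d-m+k$. The Schur complement formula gives

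$$
\big[\Omega^\top Q_1^\top(Z^\top Z)^{-1}Q_1\Omega\big]^{-1}=\mathcal A_1^\top\Pi\mathcal A_1 .
$$

The first $n+q$ rows of $\mathcal A_1$ are Gaussian and independent of $(\mathcal A_2,A_{21})$. Its last $p$ rows are $U_0\operatorname{diag}(\sqrt{\nu_i})$. Let $\Pi_{\rm f}$ be the last $p\times p$ principal block of $\Pi$. The cross terms between the two groups of rows are $O_P(\sqrt d)$, so (C5) yields

$$
\mathcal A_1^\top\Pi\mathcal A_1=(d-m-\operatorname{Tr}\Pi_{\rm f})I+\nu_+U_0^\top\Pi_{\rm f}U_0+o_P(d).\tag{8}
$$

Up to a matrix of rank at most $k$ and norm at most one, $\Pi_{\rm f}$ equals $I-A_{\rm f}(A^\top A)^{-1}A_{\rm f}^\top$. This is a principal block of a uniform projection of rank $d-n$ in $\mathbb R^d$. Its diagonal entries have mean $(d-n)/d$ and variance $O(1/d)$. Thus

$$
\operatorname{Tr}\Pi_{\rm f}=p(d-n)/d+o_P(d).
$$

*Step 3: Leaving out $k$ rows.* Rotate the last $p$ rows so that the columns of $U_0$ become coordinate vectors. Since $U_0^\top A_{21}\Omega_\perp=0$, the corresponding rows of $\mathcal A_2$ are $y=(0,U_0^\top A_{22})$. Let $\mathcal A_3$ consist of the remaining rows. By the Woodbury identity,

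$$
U_0^\top\Pi_{\rm f}U_0=\big(I+y(\mathcal A_3^\top\mathcal A_3)^{-1}y^\top\big)^{-1}.
$$

The matrix $\mathcal A_3$ is block lower triangular and has norm $O(\sqrt d)$ w.h.p. Its diagonal blocks are Gaussian, of sizes $n\times(m-k)$ and $(d-m-k)\times h$. By (C1), all its singular values have order $\sqrt d$ w.h.p.

Since $U_0^\top A_{22}$ is Gaussian and independent of $\mathcal A_3$, (C5) gives $y(\mathcal A_3^\top\mathcal A_3)^{-1}y^\top=\tau I+o_P(1)$. Here $\tau$ is the trace of the last $h\times h$ block of $(\mathcal A_3^\top\mathcal A_3)^{-1}$. Replacing $\mathcal A_3$ by $\mathcal A$ changes that block by a matrix of rank at most $2k$ and norm $O_P(1/d)$.

By (C2), $\operatorname{Tr}(\mathcal A^\top\mathcal A)^{-1}=\operatorname{Tr}(A^\top A)^{-1}=n/(d-n)+o_P(1)$. The first $m\times m$ block of $(\mathcal A^\top\mathcal A)^{-1}$ is the inverse of

$$
A_{\rm c}A_{\rm c}^\top+H_1^\top(I-H_2H_2^\dagger)H_1 .
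$$

This is a Wishart matrix with $n+(d-n)=d$ degrees of freedom, so its inverse has trace $m/(d-m)+o_P(1)$. Hence

$$
1+\tau=\frac d{d-n}-\frac m{d-m}+o_P(1).
$$

The right side of (8) is therefore $DI+o_P(d)$. Substituting into (6) finishes the proof. ∎

### E.2 Proof of Theorem 3.2

For every network, the first term of $R(F)$ is at most $C\|(I-F)U_X\|^2/d$.

*The baseline.* The nonzero blocks of $F_0$ are $X_{\rm c}Z_{\rm c}^\dagger$, $-A_{\rm u}Q_1\Sigma^{-1/2}$ and $I_{d-m}$. Their squared Frobenius norms are $O_P(1)$, $q\operatorname{Tr}\Sigma^{-1}+o_P(d)$ and $d-m$. Lemma C.1 and (C2) give $\operatorname{Tr}\Sigma^{-1}=m/h+o_P(1)$. Thus $R(F_0)=R_0+o_P(1)$.

*Existence.* In both regimes, Theorem 4.1 shows that w.h.p. $T$ is invertible at every maximizer. Theorem 2.1 therefore applies. In (5), we then have $N=0$ and $\|L'Z^\dagger\|\le C$. Since $F-F_0$ has rank at most $3k$, (7) gives

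$$
\big|\|F\|_F^2-\|F_0\|_F^2-\|\Delta\|_F^2\big|\le C(1+\|\Delta\|_F).\tag{9}
$$

*The case $n>n_*$.* Here $\|T^{-1}\|\le C/\sqrt d$. By (1) and (7), $\|L_{11}\|\le C\sqrt d$ and $\|\Delta\|_F\le C$. Both terms of the test error thus change by $O(1/d)$.

*The case $n<n_*$.* Formula (1) is invariant under right rotations of $U$ and $V$. By Theorem 4.1(2), there is a frame $\Omega'$ such that

$$
A_{12}V=\sqrt{\mu_+}\,(\Omega'+o_P(1)),\qquad 
A_{21}^\top U=\sqrt{\nu_+}\,(\Omega+o_P(1)),\qquad 
T^{-1}=(1-\chi)G_k^{-1}+o_P(1).
$$

Using (2), we obtain

$$
L_{11}=(\sqrt{qm}-\sqrt{ph})\,\Omega'G_k^{-1}\Omega^\top+o_P(d).\tag{10}
$$

The error term has bounded rank. Lemma E.2 now gives

$$
\frac{\eta^2}d\|\Delta\|_F^2=K\|G_k^{-1}\|_F^2+o_P(1),\qquad \|\Delta U_X\|=o_P(\sqrt d).
$$

The second estimate makes the first term of $R(F)$ negligible, and (9) gives the limit law.

The norm of a row of $G_k^{-1}$ is the inverse distance of one column of $G_k$ from the span of the others. Its square is distributed as $1/g^2$, which has infinite mean. Fatou's lemma gives $\mathbb ER(F)\to\infty$. ∎

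Equation (10) also proves Remark 4.2. It gives the stated order of $\|W\|_F^2$ as well, because $\|LZ^\dagger\|_F$ is comparable to $\|L\|_F/\sqrt d$.

### E.3 Proof of Proposition 3.4

Without upsampling, the ridgeless solution is $W=-A_kZ^\dagger$, where $A_k$ is the best rank-$k$ approximation of $A$ [1]. It has bounded rank and, by (7), bounded norm. Hence $R(I+W)=\eta^2+O(1/d)$.

Without the skip connection and with $k\ge r$, the choice $W=XZ^\dagger$, $M=0$ has zero loss. Every regularized minimizer therefore satisfies $\|W\|_F^2+\|M\|_F^2\le\|XZ^\dagger\|_F^2\le C$. The same bound holds for limit points, and it gives $R=O(1/d)$. ∎

For the claim in Section 5, replace $Z^\dagger$ in Theorem 2.1 by the left inverse $Q_1\Gamma+Q_2Q_2^\top Z^\dagger$. The training outputs do not change. This left inverse has norm $O_P(d^{-1/2})$ and makes $\Xi$ vanish in (5). The resulting test error is $R(F_0)+O_P(1/d)$.

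### E.4 Proof of Theorem 3.5

*Step 1: A uniform lower bound on $\Xi$.* Fix $\varepsilon>0$ with $\varepsilon d<\frac12\min(m,p,q,d-n)$. Let $\mathcal W$ be the span of the top $\lceil\varepsilon d\rceil$ right singular vectors of $A_{21}$. We claim that w.h.p.

$$
\|\Xi^\top w\|\ge c\|w\|/\sqrt d\qquad\text{for all }w\in\mathcal W.\tag{11}
$$

Let $\Pi_1$ project onto the orthogonal complement of the range of $Z_{\rm uf}Q_2$, and put $Y=\Pi_1Z_{\rm uf}Q_1$. By (6), the Schur complement formula and the Woodbury identity,

$$
\Xi\Xi^\top=\Sigma^{-1}-(\Sigma+Y^\top Y)^{-1}=\Sigma^{-1}Y^\top(I+Y\Sigma^{-1}Y^\top)^{-1}Y\Sigma^{-1}.
$$

Since $\|Y\Sigma^{-1}Y^\top\|\le C$, this gives $\|\Xi^\top w\|\ge c\|Y\Sigma^{-1}w\|$.

Let $\mathcal X=\operatorname{range}X_{\rm u}\oplus\operatorname{range}X_{\rm f}$. Let $\Pi_2$ project onto the orthogonal complement of $\mathcal X+\operatorname{range}H_2$. Then $\|Yx\|\ge\|\Pi_2H_1x\|$ for all $x$.

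The subspace $\Sigma^{-1}\mathcal W$ is independent of the first $q$ rows of $H_1$. By (C1), the projection of $H_1x$ onto $\mathcal X^\perp$ has norm at least $c\sqrt d\|x\|$ for all $x$ in this subspace.

The projection $\Pi_2$ is uniform within $\mathcal X^\perp$, has rank at least $d-n-2r$, and is independent of $(A_{\rm c},H_1)$. W.h.p., it is therefore bounded below by a constant on any given $\lceil\varepsilon d\rceil$-dimensional subspace of $\mathcal X^\perp$. To see this, use rotation invariance to fix $\Pi_2$, represent the subspace as the range of a Gaussian matrix, and apply (C1). Since $\|\Sigma\|\le Cd$, these bounds prove (11).

*Step 2: The free block is large.* Consider a data-spanned network with excess loss at most $\delta$. In (3), each square is at most $\delta$, and $J\ge\max J-\delta$. As $\delta\to\infty$, Theorem 4.1(1) gives w.h.p.

$$
\mathcal C(U,V)\le C\delta,\qquad \|\widetilde T\|\le C\sqrt\delta .
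$$

It follows that $\|A_{12}V\|_F^2=k\mu_1-o_P(d)$. Each of the $k$ squared singular values of $A_{12}V$ is at most $\mu_1$, so all of them are $\mu_1-o_P(d)$. Hence $s_k(P_1)\ge c\sqrt d$. In the same way, $s_k(P_2)\ge c\sqrt d$.

By (C2), $\nu_1-\nu_j\ge cd$ for $j>\varepsilon d$. Since $\|U^\top A_{21}\|_F^2=k\nu_1-o_P(d)$, the frame $U$ has mass $o_P(1)$ on the corresponding eigenvectors. The rows of $P_2$ are thus within $o_P(\sqrt d)$ of $\mathcal W$. By (7) and (11), $s_k(P_2\Xi)\ge c$.

The last $k$ columns of the matrix in (4) are independent, so they span its range. Thus $L_{11}=P_1S$ and $P_2=\widetilde TS$ for some $S$. Since $P_2$ has rank $k$, the matrix $\widetilde T$ is invertible. Consequently,

$$
\|\Delta\|_F=\|P_1\widetilde T^{-1}P_2\Xi\|_F\ge c\sqrt{d/\delta}.
$$

*Step 3: Conclusion.* In (5), the matrices $\Delta$ and $L'Z^\dagger$ have bounded rank. Also $\|L'Z^\dagger\|\le C$, $\|N\Gamma\|_F\le C\sqrt{\delta/d}$ and $\|F_0\|_F\le C\sqrt d$. Expanding the square gives

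$$
\|F\|_F^2-\|F_0\|_F^2\ge\|\Delta\|_F^2-C\|\Delta\|_F-C\sqrt\delta\ge cd/\delta ,
$$

where the last step uses $\delta=o(d^{2/3})$. The first term of $R(F_0)$ is $O(1/d)$, and that of $R(F)$ is nonnegative. This proves the lower bound.

For the upper bound, start from a global minimizer. Obtain $\widetilde T$ by adding $\sqrt{\delta/k}$ to each singular value of $T$. Keep $P_1$ and $P_2$, set $L_{11}=P_1\widetilde T^{-1}P_2$, and choose $M$ so that $N=0$. By (3), the excess loss is $\delta$. Moreover $\|\Delta\|_F^2\le Cd/\delta$. The estimate (9) and the bound on the first term of $R$ give $R(F)\le R(F_0)+C/\delta$. ∎

## F Proofs and Supporting Results for Section 4

### F.1 Inverse Gaps at the Spectral Edge

**Lemma F.1** (Inverse Gaps). *Let $G$ be an $a\times b$ Gaussian matrix, where $b\to\infty$ and $a/b$ has a limit in $(0,\infty)$. Let $E$ be an independent matrix with $b$ columns, bounded rank, and $\|E\|^2\le(1+o_P(1))b$. Let $\lambda_1\ge\dots\ge\lambda_b$ be the eigenvalues of $G^\top G+E^\top E$. Put $\lambda_+=(\sqrt a+\sqrt b)^2$ and $\chi_0=\lim\sqrt b/(\sqrt a+\sqrt b)$. For fixed $i\le k$, in probability,*

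$$
\frac{\lambda_i}{\lambda_+}\to1,\qquad \lambda_k-\lambda_{k+1}\to\infty,\qquad \sum_{j>k}\frac1{\lambda_i-\lambda_j}\to\chi_0 .
$$

*Proof.* By conditioning, we may take $E$ deterministic. Let $v_j$ be the eigenvectors, and put $\gamma_j=\|Gv_j\|^2$. Then $\sum_j|\lambda_j-\gamma_j|=\|E\|_F^2=O(b)$.

*Step 1: There are no outliers.* Fix $\beta\in(1,1/\chi_0)$, and let $x=\lambda_++\varepsilon b$. Rotation invariance, (C2) and (C5) give

$$
\|E(x-G^\top G)^{-1}E^\top\|\le\chi_0+o_P(1).
$$

Hence $G^\top G+\beta E^\top E\prec xI$ w.h.p. Since $\varepsilon$ is arbitrary,

$$
\lambda_i+(\beta-1)\|Ev_i\|^2\le\lambda_++o_P(b).
$$

By (C2), $\lambda_i\ge\lambda_+-o_P(b)$ for each fixed $i$. Both $\lambda_i$ and $\gamma_i$ are therefore $\lambda_++o_P(b)$.

*Step 2: Integration by parts.* Add the rows of $G$ to $E$ one at a time. Almost surely, each rank-one update of the Gram matrix lowers every multiplicity by one and creates only simple new eigenvalues. For large $b$, the nonzero eigenvalues are thus almost surely simple.

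The function

$$
f(G)=\sum_{i\le k}\lambda_i=\max_{V^\top V=I_k}\big(\|GV\|_F^2+\|EV\|_F^2\big)
$$

is convex and has quadratic growth. On the open set where $\lambda_k>\lambda_{k+1}$, first- and second-order perturbation theory give

$$
\langle G,\nabla f\rangle=2\sum_{i\le k}\gamma_i,\qquad 
\frac{\partial^2f}{\partial G_{st}^2}=2\sum_{i\le k}(v_i)_t^2+2\sum_{i\le k<j}\frac{\big((Gv_i)_s(v_j)_t+(Gv_j)_s(v_i)_t\big)^2}{\lambda_i-\lambda_j}.
$$

Sum over $s,t$. The cross terms vanish because $v_i\perp v_j$, so the Laplacian is $2ak+2\sum_{i\le k<j}(\gamma_i+\gamma_j)/(\lambda_i-\lambda_j)$.

By convexity, the distributional Laplacian is a nonnegative measure that dominates this function. Its integral against the Gaussian density is $\mathbb E\langle G,\nabla f\rangle$. Using $\gamma_i\le\|G\|^2$ and (C1), we get

$$
\mathbb E\,\frac1b\sum_{i\le k<j}\frac{\gamma_i+\gamma_j}{\lambda_i-\lambda_j}\le\frac{k(\lambda_++1-a)}b .\tag{12}
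$$

*Step 3: The bulk exhausts this bound.* Consider the terms in (12) with $\lambda_j\le\lambda_+-\varepsilon b$. By Step 1 and (C2), their normalized sum converges in probability to a constant. As $\varepsilon\downarrow0$, that constant increases to

$$
k\lim\frac{2\lambda_+\chi_0-b}b=k\lim\frac{\lambda_+-a}b ,
$$

which is the limit of the right side of (12).

All terms are nonnegative. By Fatou's lemma, the expectation of the remaining terms tends to zero as $b\to\infty$ and then $\varepsilon\downarrow0$. Since $\gamma_i\ge b$ w.h.p., in the same order of limits,

$$
\sum_{j>k:\ \lambda_j>\lambda_+-\varepsilon b}\frac1{\lambda_i-\lambda_j}\to0\quad\text{in probability}.
$$

This sum contains $j=k+1$ w.h.p., which proves the claim about the gap. By (C2), the sum over the other $j$ tends to $\chi_0$. ∎

By Lemma C.1, the lemma applies to $(\mu_j)$ with $(a,b)=(q,h)$. It applies to $(\nu_j)$ with $(a,b)=(m,p)$ and $E=0$. The two values of $\chi_0$ add up to the limit of $\chi$, which we also denote by $\chi$ below.

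### F.2 Proof of Theorem 4.1

Condition on $A_{12}$ and $A_{21}$, and work in the eigenbases of $A_{12}^\top A_{12}$ and $A_{21}A_{21}^\top$. In these bases, $G:=A_{22}$ is still Gaussian. Split vectors, frames and $G$ after the first $k$ coordinates:

$$
U=\binom{U^\circ}{U'},\qquad V=\binom{V^\circ}{V'},\qquad G=\begin{pmatrix}G_k&G_{\rm r}\\G_{\rm l}&G'\end{pmatrix}.
$$

Put $\Lambda_1=\operatorname{diag}(\mu_k-\mu_j)_{j>k}$ and $\Lambda_2=\operatorname{diag}(\nu_k-\nu_j)_{j>k}$. Lemma F.1 gives, in probability,

$$
\widehat\chi:=\operatorname{Tr}\Lambda_1^{-1}+\operatorname{Tr}\Lambda_2^{-1}\to\chi,\qquad \|\Lambda_1^{-1}\|+\|\Lambda_2^{-1}\|\to0.\tag{13}
$$

**Part 1.** For unit vectors $u,v$, let $\rho(u,v)^2=v'^\top\Lambda_1v'+u'^\top\Lambda_2u'$. By (C3) and the Cauchy–Schwarz inequality,

$$
\mathbb E_G\max_{\rho(u,v)\le t}u^\top Gv\le2\sqrt k+t\sqrt{\widehat\chi}.
$$

Fix $\theta\in(\chi,1)$ and $\varepsilon>0$ with $\sqrt\chi+2\varepsilon<\sqrt\theta$. The probability that the maximum exceeds this bound by $\varepsilon t+x$ for some integer $t\ge1$ is at most $\sum_te^{-(\varepsilon t+x)^2/2}$. This sum tends to zero as $x\to\infty$.

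Taking $t=\lfloor\rho(u,v)\rfloor+1$ gives $|u^\top Gv|\le(\sqrt\chi+2\varepsilon)\rho(u,v)+O_P(1)$. Hence, uniformly over unit vectors,

$$
(u^\top Gv)^2\le\theta\rho(u,v)^2+O_P(1).\tag{14}
$$

Let $w_j$ be the squared norm of row $j$ of $V$. Since $0\le w_j\le1$ and $\sum_jw_j=k$,

$$
\sum_{i\le k}\mu_i-\|A_{12}V\|_F^2=\sum_{i\le k}(\mu_i-\mu_k)(1-w_i)+\sum_{j>k}(\mu_k-\mu_j)w_j\ge\|\Lambda_1^{1/2}V'\|_F^2 .
$$

The same argument applies to $U$. The columns $u_i,v_i$ of the frames therefore satisfy $\sum_i\rho(u_i,v_i)^2\le\mathcal C(U,V)$.

Rotate the frames on the right so that $T$ is diagonal. This changes none of $J$, $\mathcal C$ and $\|T\|_F$. Summing (14) over the columns gives

$$
\|T\|_F^2\le\theta\,\mathcal C+O_P(1).
$$

With $J_0=\sum_{i\le k}(\mu_i+\nu_i)$, we have $J=J_0-\mathcal C+\|T\|_F^2$ and $\max J\ge J_0$. Thus $J\ge\max J-\delta$ implies $\mathcal C\le\|T\|_F^2+\delta$. Since $\theta<1$, these inequalities prove Part 1.

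**Part 2.** Rotate the frames on the right so that $U^\circ$ and $V^\circ$ are positive semidefinite. Then $V^\circ=(I-V'^\top V')^{1/2}$, and likewise for $U^\circ$. Introduce the coordinates

$$
z=\Big(\sqrt{\mu_i-\mu_j}\,V_{ji},\ \sqrt{\nu_i-\nu_j}\,U_{ji}\Big)_{i\le k<j}.
$$

Substitution gives the exact identity $\mathcal C=\|z\|^2$.

Fix $t>0$. By (13), $U'$ and $V'$ are uniformly $o_P(1)$ on the ball $\|z\|\le t$. In particular, w.h.p. every point of this ball corresponds to a pair of frames.

Define the linear map $\mathcal Hz=G_{\rm r}V'+U'^\top G_{\rm l}\in\mathbb R^{k\times k}$. For $a,b,a',b'\le k$,

$$
(\mathcal H\mathcal H^*)_{ab,a'b'}=\mathbf 1_{b=b'}\sum_{j>k}\frac{G_{aj}G_{a'j}}{\mu_b-\mu_j}+\mathbf 1_{a=a'}\sum_{j>k}\frac{G_{jb}G_{jb'}}{\nu_a-\nu_j}.
$$

By Lemma F.1, the conditional mean of this matrix tends to $\chi I$, and the conditional variances of its entries tend to zero. Hence $\mathcal H\mathcal H^*=\chi I+o_P(1)$. By (C4) and (13), on the same ball,

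$$
\|U'^\top G'V'\|_F\le t^2\|\Lambda_2^{-1/2}G'\Lambda_1^{-1/2}\|=o_P(1).
$$

Uniformly on $\|z\|\le t$, we therefore have

$$
T=G_k+\mathcal Hz+o_P(1),\qquad J-J_0=\|G_k+\mathcal Hz\|_F^2-\|z\|^2+o_P(1).
$$

As $\chi<1$, the quadratic on the right is w.h.p. strongly concave, with a constant independent of $d$. Its maximizer is

$$
z_*=\mathcal H^*(I-\mathcal H\mathcal H^*)^{-1}G_k ,
$$

which has norm $O_P(1)$. By Part 1, all maximizers of $J$ also have $\|z\|=O_P(1)$. For large $t$, the ball thus contains all these points with probability arbitrarily close to one. Strong concavity then gives $\|z-z_*\|=o_P(1)$ at every maximizer. Finally,

$$
G_k+\mathcal Hz_*=(I-\mathcal H\mathcal H^*)^{-1}G_k=\frac{G_k}{1-\chi}+o_P(1),
$$

which proves Part 2.

**Part 3.** For unit vectors, let

$$
\varphi(u,v)=\|A_{12}v\|^2+\|A_{21}^\top u\|^2+(u^\top Gv)^2 .
$$

W.h.p., this function is $Cd$-Lipschitz. Since $\chi>1$, by (C2) and Lemma F.1 we can fix $\varepsilon>0$ such that

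$$
\sum_j\frac1{\mu_1-\mu_j+\varepsilon d}+\sum_j\frac1{\nu_1-\nu_j+\varepsilon d}\to\chi_\varepsilon>1
$$

in probability. Fix an integer $k_0$ and a number $\alpha>0$. For $s\le k_0$, define vectors $u^s,v^s$ whose first $k_0$ coordinates form the $s$-th standard basis vector. For $j>k_0$, set

$$
v_j^s=\frac{\alpha\sqrt d\,G_{sj}}{\mu_1-\mu_j+\varepsilon d},\qquad 
u_j^s=\frac{\alpha\sqrt d\,G_{js}}{\nu_1-\nu_j+\varepsilon d}.
$$

By (C5), their squared norms lie in $[1,1+\alpha^2/\varepsilon^2]$ w.h.p. Inner products between different members of either family are $o_P(1)$. Moreover,

$$
\sum_j(\mu_1-\mu_j)(v_j^s)^2+\sum_j(\nu_1-\nu_j)(u_j^s)^2\le\alpha^2\chi_\varepsilon d+o_P(d),
$$

$$
(u^s)^\top Gv^s=\alpha\chi_\varepsilon\sqrt d+o_P(\sqrt d).
$$

In the second estimate, the entries $G_{ij}$ with $i,j>k_0$ contribute $O_P(1)$, since they are independent of $u^s$ and $v^s$. The normalized vectors $\hat u^s,\hat v^s$ thus satisfy

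$$
\varphi(\hat u^s,\hat v^s)\ge\mu_1+\nu_1+\alpha^2d\Big[\frac{\chi_\varepsilon^2}{(1+\alpha^2/\varepsilon^2)^2}-\chi_\varepsilon\Big]-o_P(d).
$$

For small $\alpha$, the right side is w.h.p. at least $\mu_1+\nu_1+2c_0d$, where $c_0>0$ does not depend on $k_0$.

Now let $(U,V)$ be any maximizer, rotated so that $T$ is diagonal. Then $J(U,V)=\sum_i\varphi(u_i,v_i)$. For arbitrary frames, $J$ is at least this sum. Our two families are nearly orthonormal, so some $s$ satisfies

$$
\|U^\top\hat u^s\|^2+\|V^\top\hat v^s\|^2\le3k/k_0 .
$$

Project these two vectors off the ranges of $U$ and $V$, and renormalize. For a sufficiently large constant $k_0$, the resulting pair has $\varphi\ge\mu_1+\nu_1+c_0d$. It can replace any column pair $(u_i,v_i)$ while keeping both frames orthonormal. Maximality gives

$$
\mu_1+\nu_1+T_{ii}^2\ \ge\ \varphi(u_i,v_i)\ \ge\ \mu_1+\nu_1+c_0d
$$

for every $i\le k$. All singular values of $T$ are therefore at least $\sqrt{c_0d}$. ∎
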